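\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cb}{\overline{c}}
\newcommand{\xb}{\overline{x}}
\newcommand{\nb}{\overline{\nu}}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Optimal Abatement Curves for Jump-Diffusion Carbon Budgets\\
under a Log-Convexity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
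\maketitle

\begin{abstract}
An entity uses up a random carbon budget at an emission rate that it may lower but never raise, and it maximizes its expected discounted profit until depletion. For a Brownian budget, an affine profit rate and finitely many emission rates, Albrecher and Muler proved that a threshold strategy is optimal. We extend this theorem to a non-degenerate Brownian budget with compound Poisson jumps in both directions, to concave profit rates with positive slope, and to a whole interval of emission rates. The upward jump distribution is arbitrary. For the downward jumps we assume that the discount rate plus the tail of the jump measure is log-convex, and we show that convexity would not be enough. For an interval of rates, an optimal emission rate is a non-decreasing Lipschitz function of the running minimum of the budget. In both cases the value function is determined by a one-dimensional Volterra equation. For affine profit and no downward jumps we solve this equation explicitly. In the Brownian model the positive part of the optimal threshold curve is an arctangent centered at the drift, which settles the conjecture of Albrecher and Muler on its inflection point.
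\end{abstract}

\section{Introduction}

A firm or a country that has committed to a net-zero target must decide how quickly to give up its avoidable emissions. Albrecher and Muler \cite{AM} formulate this decision as a stochastic control problem. The remaining carbon budget is a Brownian motion with drift $\mu$, and it is consumed at a non-increasing rate. Until the budget is depleted, emitting at rate $c$ yields the profit rate $c+\Lambda$, where $\Lambda$ rewards the survival of the budget. They characterize the value function as a viscosity solution. For a finite set of emission rates they prove that a threshold strategy is optimal \cite[Theorem 6.2]{AM}, and they show that the value functions converge as the set of rates is refined.

Several questions remain open in \cite{AM}. The thresholds increase with the rate in the numerical examples, but this is not proved. No optimal strategy is obtained for an interval of rates. The computed threshold curve appears to change from convex to concave at $c=\mu$, and this is posed as a conjecture. The authors also ask what happens when the budget can jump, downwards because of new regulation and upwards because of technical innovation.

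The problem is related to dividend optimization. Without the monotonicity constraint, the Brownian case was solved by Thonhauser and Albrecher \cite{TA}. The opposite constraint, a non-decreasing rate, was studied by Albrecher, Azcue and Muler \cite{AAM20,AAM22}. For that constraint, Guan and Xu construct optimal strategies in the Brownian model \cite{GX}, where they also bound the slope of the free boundary, and in the Cram\'er--Lundberg model with capital injections \cite{GX26}. We take from these papers the plan of passing through finite sets of rates and of working with difference quotients in the rate. With downward jumps, simple strategies are usually optimal only under a shape condition on the jump measure. Complete monotonicity and log-convexity conditions were introduced for de Finetti's problem by Loeffen \cite{L}, Kyprianou et al.\ \cite{KRS} and Loeffen and Renaud \cite{LR}; see Yin et al.\ \cite{YYS} for certain two-sided models. The use of Wiener--Hopf factors to locate a threshold is also well established, see Boyarchenko and Levendorski\u{\i} \cite{BL}, Ferrari and Salminen \cite{FS} and, with an application to pollution abatement, Mordecki et al.\ \cite{MMO}. To our knowledge, none of the above questions has been answered for the problem of \cite{AM}.

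In this paper the budget is a Brownian motion with positive volatility plus a compound Poisson process, and the profit rate is concave with positive slope. The upward jumps are arbitrary. The downward jumps satisfy the log-convexity condition (H) of Section \ref{s:model}, which holds if they are absent or have a decreasing failure rate. Under these assumptions we prove the following.
\begin{itemize}
\item For every finite set of rates, a threshold strategy is optimal and the thresholds are non-decreasing in the rate (Theorem \ref{t:finite}).
\item For an interval of rates, there is an optimal strategy whose rate is a non-decreasing Lipschitz function of the running minimum of the budget (Theorem \ref{t:cont}).
\item In both cases, the derivative of the value function with respect to the budget is the unique continuous solution of a one-dimensional Volterra equation.
\item For the profit rate $c+\Lambda$ and no downward jumps, the curve and the value function are explicit (Theorem \ref{t:explicit}). In the model of \cite{AM}, the positive part of the threshold curve is
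\[
z^*(c)=\text{const}+\frac{\sigma}{\sqrt{2q}}\arctan\frac{c-\mu}{\sigma\sqrt{2q}},
\]
where $\sigma$ is the volatility and $q$ the discount rate. So this part is convex below $\mu$ and concave above $\mu$, as conjectured. Corollary \ref{c:BM} says exactly when it contains the point $c=\mu$.
\end{itemize}
Some condition on the downward jumps is needed. Proposition \ref{p:counter} shows that threshold strategies fail for suitable parameters whenever the tail of these jumps is not convex, and that they can also fail when it is convex.

The proof in \cite{AM} uses two features of Brownian motion: the value function is pieced together from concave exponentials, and the generator is local. Both are lost here. In particular, an upward jump can carry the budget from the region where one abates into the region where one does not, and this adds a non-local term to the inequality that has to be verified. Our main step (Lemmas \ref{l:cross} and \ref{l:up}) shows that the marginal value of the budget crosses the marginal profit plus this term at most once.

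The paper is structured as follows. Section \ref{s:model} sets up the model. Section \ref{s:WH} introduces the Volterra operators, and Section \ref{s:cross} proves the single-crossing property. Finite sets of rates are treated in Section \ref{s:finite} and intervals in Section \ref{s:cont}. Section \ref{s:ex} contains the explicit solutions and the counterexamples, and Section \ref{s:concl} concludes. Three technical proofs are given in the appendix.

\section{Model and basic results}\label{s:model}

The uncontrolled budget is
\[
X_t=x+\mu t+\sigma W_t+Z_t ,\qquad x\ge0,
\]
where $\mu\in\R$, $\sigma>0$, $W$ is a standard Brownian motion and $Z$ is an independent compound Poisson process. We denote its L\'evy measure by $\nu$ and its intensity by $\lambda=\nu(\R)\in[0,\infty)$. Throughout, $\nu$ has a density on $(-\infty,0)$, and we write $\nb(y)=\nu((-\infty,-y))$ for $y\ge0$. No moment condition is imposed.

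Fix $\cb>0$. The set $S$ of emission rates is either $[0,\cb]$ or a finite subset containing $0$ and $\cb$. For $c\in S$, let $\Pi^S_{x,c}$ be the set of non-increasing, right-continuous processes $C$ with values in $S\cap[0,c]$ that are adapted to the completed filtration of $X$. For such a strategy put
\[
X^C_t=X_t-\int_0^tC_s\,ds,\qquad m^C_t=\inf_{s\le t}X^C_s,\qquad \tau=\inf\{t\ge0:X^C_t<0\}.
\]
The profit rate is a continuous concave function $F:[0,\cb]\to[0,\infty)$ with $a_*:=F'(\cb-)>0$. Given a discount rate $q>0$, the optimal value function is
\[
V^S(x,c)=\sup_{C\in\Pi^S_{x,c}}J(x;C),\qquad
J(x;C)=\E\Big[\int_0^\tau e^{-qt}F(C_t)\,dt\Big].
\]
The model of \cite{AM} is the case $\nu=0$ and $F(c)=c+\Lambda$. Our structural assumption is
\begin{equation}
y\mapsto\log\big(q+\nb(y)\big)\ \text{ is convex on }[0,\infty).\tag{H}
\end{equation}

\begin{remark}\normalfont
Condition (H) holds if there are no downward jumps. Since sums of log-convex functions are log-convex, it also holds for every $q$ if $\nb$ is log-convex. Examples are mixtures of exponential distributions, Pareto distributions of the second kind, and gamma or Weibull distributions with shape parameter at most one. A concave $F$ allows for a convex running cost of abatement. \hfill$\diamond$
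\end{remark}

Let $\cD$ be the set of bounded continuous functions on $\R$ that vanish on $(-\infty,0]$ and whose restriction to $[0,\infty)$ has a bounded Lipschitz derivative. Derivatives at the left endpoint of an interval are one-sided, and $C^1_b$ denotes the bounded functions with a bounded continuous derivative. Define
\[
\cA_cf(x)=qf(x)-\frac{\sigma^2}{2}f''(x)-(\mu-c)f'(x)-\int_\R\big(f(x+y)-f(x)\big)\,\nu(dy),
\]
so that
\begin{equation}\label{shift}
\cA_{c'}f=\cA_cf+(c'-c)f'.
\end{equation}
If $f\in\cD$ and $T_1\le T_2\le\tau$ are stopping times with $C=c$ on $[T_1,T_2)$, then Dynkin's formula reads
\begin{equation}\label{dynkin}
\E\big[e^{-qT_1}f(X^C_{T_1})\big]-\E\big[e^{-qT_2}f(X^C_{T_2})\big]
=\E\Big[\int_{T_1}^{T_2}e^{-qt}\cA_cf(X^C_t)\,dt\Big].
\end{equation}
A Lipschitz derivative is enough here, because $\sigma>0$ implies that $X^C$ spends no time in Lebesgue null sets. The kink of $f$ at $0$ plays no role, since $X^C\ge0$ before $\tau$. Taking $T_1=0$ and for $T_2$ the first passage time below $z$, we obtain a comparison principle.

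\begin{lemma}\label{l:comp}
Let $f\in\cD$ and $z\ge0$. If $f\ge0$ on $[0,z]$ and $\cA_cf\ge0$ a.e.\ on $(z,\infty)$, then $f\ge0$.
\end{lemma}

\section{Wiener--Hopf factors and Volterra equations}\label{s:WH}

Condition (H) is not used in this section. Let $\mathbf e$ be an independent exponential time with rate $q$, and put
\[
Y^c_t=X_t-x-ct,\qquad M_c=\sup_{t\le\mathbf e}Y^c_t,\qquad I_c=-\inf_{t\le\mathbf e}Y^c_t,\qquad U_c(y)=\Prob(I_c\le y).
\]
We use the Wiener--Hopf factorization in the following form, see \cite[Chapter 6]{K}. The variable $Y^c_{\mathbf e}+I_c$ is independent of $I_c$ and has the law of $M_c$. Moreover, there are $d_c\ge0$ and a measure $n_c$ on $(0,\infty)$ that integrates $1\wedge y$ such that
\begin{equation}\label{WH}
\E[e^{-\beta I_c}]=\frac{q}{\phi_c(\beta)},\qquad
\phi_c(\beta)=q+d_c\beta+\int_0^\infty(1-e^{-\beta y})\,n_c(dy),\qquad \operatorname{Re}\beta\ge0.
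\end{equation}
The same holds for $M_c$, with data $\tilde\phi_c,\tilde d_c,\tilde n_c$. Define
\[
K_c(y)=q+\E[\nb(y+M_c)],\qquad
\cK_cf(x)=d_cf'(x)+\int_0^xK_c(x-y)f'(y)\,dy.
\]
Note that $K_c$ is non-increasing and $q\le K_c\le q+\lambda$. The next lemma collects standard facts from fluctuation theory; the formula for the kernel is Vigon's identity \cite{V}. A proof in our normalization is in the appendix.

\begin{lemma}\label{l:WH}
For each $c\in[0,\cb]$ we have $d_c>0$, and the following holds.
\begin{enumerate}
\item[(i)] $\E[\cA_cf(x+M_c)]=\cK_cf(x)$ for all $f\in\cD$ and $x\ge0$.
\item[(ii)] $K_c\in C^1_b[0,\infty)$. The variable $I_c$ has a density $u_c\in C^1_b[0,\infty)$ with integrable derivative, and
\begin{equation}\label{renewal}
d_cu_c(x)+\int_0^xK_c(x-y)u_c(y)\,dy=q,\qquad x\ge0.
\end{equation}
\item[(iii)] The maps $c\mapsto d_c$ and $(c,y)\mapsto K_c(y)$ are continuous. The variable $M_c$ has a density $s_c$. Uniformly in $c\in[0,\cb]$, the densities $u_c$ and $s_c$ are bounded above, and bounded away from zero on compact subsets of $[0,\infty)$.
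\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:green}
Let $z\ge0$, $g\in C^1_b[z,\infty)$, $Q(y)=\E[g(y+M_c)]$ and $T=\inf\{t:X_t-ct<z\}$. Then, for $x\ge z$,
\begin{equation}\label{green}
p(x):=\E\Big[\int_0^Te^{-qt}g(X_t-ct)\,dt\Big]=\frac1q\int_z^xu_c(x-y)Q(y)\,dy.
\end{equation}
Set $p=0$ on $(-\infty,z)$. If $z=0$ or $Q(z)=0$, then $p\in\cD\cap C^2[z,\infty)$ and $\cA_cp=g$ on $(z,\infty)$. If $Q(z)=0$, then $p'(z)=0$ and $p''(z+)=Q'(z)/d_c$.
\end{lemma}

\begin{pf}
We have $qp(x)=\E[g(x+Y^c_{\mathbf e});\,I_c\le x-z]$, so \eqref{green} follows from the factorization. Differentiation gives
\begin{equation}\label{pprime}
qp'(x)=Q(z)u_c(x-z)+\int_z^xu_c(x-y)Q'(y)\,dy .
\end{equation}
The regularity and the boundary values now follow from Lemma \ref{l:WH}(ii), since $u_c(0)=q/d_c$. Let $T'$ be the exit time of $X_t-ct$ from a small interval around $x>z$. The strong Markov property and \eqref{dynkin} give $\E[\int_0^{T'}e^{-qt}(\cA_cp-g)(X_t-ct)\,dt]=0$. By continuity, $\cA_cp(x)=g(x)$.
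\end{pf}

In particular, $U_c\in\cD$ and $\cA_cU_c=q$ on $(0,\infty)$, and the constant rate $c$ has the value $F(c)U_c/q$. From now on, integrals of the form $\int_z^x$ are understood to vanish for $x<z$.

We will show that under (H) the derivative $\partial_xV^S(\cdot,c)$ solves
\begin{equation}\label{volterra}
w(x)=\max_{c'\in S\cap[0,c]}\ \frac1{d_{c'}}\Big(F(c')-\int_0^xK_{c'}(x-y)w(y)\,dy\Big),\qquad x\ge0.
\end{equation}
Put $\underline d=\min_{c\in[0,\cb]}d_c>0$. Replacing $w$ by $\tilde w$ changes the right-hand side by at most $(q+\lambda)\underline d^{-1}\int_0^x|w-\tilde w|$. Hence \eqref{volterra} has exactly one continuous solution, by Picard iteration.

\section{A single-crossing property}\label{s:cross}

In this section we assume (H). By H\"older's inequality, mixtures of log-convex functions are log-convex, so every $K_c$ is log-convex. For a Lipschitz function $h$ on $[0,\infty)$ define
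\begin{align}
\cB_ch(x)&=d_ch'(x)+K_c(0)h(x)+\int_0^xK_c'(x-y)h(y)\,dy\label{B1}\\
&=d_ch'(x)+K_c(x)h(0)+\int_0^xK_c(x-y)h'(y)\,dy.\label{B2}
\end{align}
Then $(\cK_cf)'=\cB_c(f')$, and $\cB_ca=aK_c$ for a constant $a$. The following lemma adapts a classical argument for renewal equations with log-convex kernels, cf.\ Gripenberg \cite{G}.

\begin{lemma}\label{l:cross}
Let $b\ge0$, and let $h$ be Lipschitz on $[0,\infty)$ and $C^1$ on $[b,\infty)$. Suppose that $h\ge0$ on $[0,b]$, that $h(b)>0$, and that $\cB_ch/K_c$ is non-increasing on $[b,\infty)$. Then $h$ has at most one zero in $[b,\infty)$, and $h'<0$ at this zero.
\end{lemma}

\begin{pf}
We drop the index $c$. For $0\le y\le x$ let
\[
r(x,y)=\frac{-K'(x-y)}{K(x)}=\frac{-K'(x-y)}{K(x-y)}\cdot\frac{K(x-y)}{K(x)}.
\]
This function is bounded and non-negative. By log-convexity, both factors are non-increasing in $x$. By \eqref{B1},
\begin{equation}\label{Hdef}
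H(x):=\frac{d\,h'(x)+K(0)h(x)}{K(x)}=\frac{\cB h(x)}{K(x)}+\int_0^xr(x,y)h(y)\,dy,\qquad x\ge b.
\end{equation}
Let $x_0>b$ be the first zero of $h$ in $[b,\infty)$. Then $h'(x_0)\le0$. Since $h\ge0$ on $[0,x_0]$, \eqref{Hdef} gives
\[
H(x)\ge H(x_0)-\|r\|_\infty\int_x^{x_0}h(y)\,dy,\qquad b\le x\le x_0.
\]
Suppose that $h'(x_0)=0$, that is, $H(x_0)=0$. Then $G(x)=h(x)+\int_x^{x_0}h$ satisfies $-G'\le LG$ on $[b,x_0]$ for some constant $L$. As $G(x_0)=0$, we get $G(b)\le0$, which contradicts $h(b)>0$. So $h'(x_0)<0$ and $H(x_0)<0$.

If there were a next zero $x_1>x_0$, then $h<0$ on $(x_0,x_1)$ and so $h'(x_1)\ge0$. But \eqref{Hdef} gives $H(x_1)\le H(x_0)<0$, that is, $h'(x_1)<0$.
\end{pf}

We first recover the known fact (cf.\ \cite{G,KRS}) that
\begin{equation}\label{udec}
u_c\ \text{ is decreasing on }[0,\infty).
\end{equation}
Indeed, \eqref{renewal} shows that $\cB_cu_c=0$ and that $u_c(x_0)<u_c(0)$ for $x_0>0$. Lemma \ref{l:cross} with $b=0$ and $h=u_c-u_c(x_0)$ then gives $u_c'(x_0)<0$.

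The upward jumps enter the verification through the operator
\[
\cN p(x)=\int_{(0,\infty)}p(x+y)\,\nu(dy),\qquad x\in\R.
\]
The next lemma shows that this term is compatible with Lemma \ref{l:cross}, whatever the upward jump distribution is.

\begin{lemma}\label{l:up}
Let $0\le c\le c'\le\cb$ and $z\ge0$. Let $Q\in C^1_b[z,\infty)$ be non-decreasing with $Q(z)=0$, and put $p(x)=q^{-1}\int_z^xu_{c'}(x-y)Q(y)\,dy$. Then $\cB_c(\cN p)/K_c$ is non-decreasing on $[0,\infty)$.
\end{lemma}

\begin{pf}
The function $\cK_cU_{c'}$ is positive by the definition of $\cK_c$. By Lemma \ref{l:WH}(i) and \eqref{shift},
\[
\cK_cU_{c'}(x)=q-(c'-c)\,\E[u_{c'}(x+M_c)],
\]
which is non-decreasing by \eqref{udec}. From \eqref{pprime} we have $p\in C^1_b(\R)$, $p'\ge0$ and, by Fubini's theorem,
\[
\cK_cp(x)=\frac1q\int_z^x(\cK_cU_{c'})(x-y)\,Q'(y)\,dy.
\]
Hence $\cK_cp$ is non-decreasing. Put $\chi=\cN p$, so that $\chi'=\cN(p')\ge0$ on $\R$. Using Fubini's theorem again, we find for $x\ge0$ that
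\[
D(x):=d_c\chi'(x)+\int_0^xK_c(x-y)\chi'(y)\,dy
=\cN(\cK_cp)(x)-\int_{-\infty}^0K_c(x-y)\chi'(y)\,dy.
\]
The first expression shows that $D\ge0$. The second shows that $D$ is non-decreasing, because $K_c$ is non-increasing. By \eqref{B2}, $\cB_c\chi/K_c=\chi(0)+D/K_c$, and the claim follows.
\end{pf}

\section{Optimal strategies for finitely many rates}\label{s:finite}

Let $S=\{c_0,\dots,c_n\}$ with $0=c_0<\dots<c_n=\cb$, and put
\[
\delta_i=c_i-c_{i-1},\qquad a_i=\frac{F(c_i)-F(c_{i-1})}{\delta_i}.
\]
By concavity, $a_1\ge\dots\ge a_n\ge a_*>0$. Starting from $z_0=0$ and $V_0=F(0)U_0/q$, we define for $i=1,\dots,n$
\begin{equation}\label{rec}
\begin{aligned}
\rho_i(x)&=\E[V_{i-1}'(x+M_{c_i})],&\qquad z_i&=\sup\{x\ge0:\rho_i(x)\ge a_i\},\\
p_i(x)&=\frac1q\int_{z_i}^xu_{c_i}(x-y)\big(a_i-\rho_i(y)\big)\,dy,& V_i&=V_{i-1}+\delta_ip_i,
\end{aligned}
\end{equation}
with $\sup\emptyset=0$. The next proposition shows that these functions solve the Hamilton--Jacobi--Bellman system of the problem.

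\begin{proposition}\label{p:HJB}
Assume (H). The recursion \eqref{rec} is well defined, and for $1\le i\le n$:
\begin{enumerate}
\item[(a)] $z_{i-1}\le z_i<\infty$, $\rho_i'\le0$ on $[z_i,\infty)$, and $p_i\in\cD$ is non-decreasing with $\cA_{c_i}p_i=a_i-V_{i-1}'$ on $(z_i,\infty)$.
\item[(b)] If $z_i>0$, then $\rho_i(z_i)=a_i$ and $V_{i-1}'\ge a_i+\cN p_i$ on $[0,z_i]$.
\item[(c)] $V_i\in\cD\cap C^2[z_i,\infty)$ is non-decreasing, and $\cA_{c_i}V_i\ge F(c_i)$ a.e.\ on $(0,\infty)$, with equality on $(z_i,\infty)$.
\end{enumerate}
Statement (c) also holds for $i=0$.
\end{proposition}

\begin{pf}
The last sentence follows from Lemma \ref{l:green}. Assume the statements up to $i-1$, and write $b=z_{i-1}$, $v=V_{i-1}'$ and $\rho=\rho_i$. The function $v$ is non-negative, integrable and Lipschitz, so $v$ and $\rho$ tend to $0$ at infinity. Hence $z_i<\infty$ and $\rho<a_i$ on $(z_i,\infty)$, and $\rho(z_i)=a_i$ if $z_i>0$. Both $v$ and $\rho$ belong to $C^1_b[b,\infty)$. We will show that
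\begin{equation}\label{goal}
z_i\ge b,\qquad \rho'\le0\text{ on }[z_i,\infty),\qquad v\ge a_i+\cN p_i\text{ on }[0,z_i]\text{ if }z_i>0.
\end{equation}
This is enough. Indeed, (a) and (b) then follow from Lemma \ref{l:green} and \eqref{pprime}. On $(0,z_i)$ we have $\cA_{c_i}p_i=-\cN p_i\ge a_i-v$, so (c) follows from
\[
\cA_{c_i}V_i=\cA_{c_{i-1}}V_{i-1}+\delta_i\,(v+\cA_{c_i}p_i).
\]

To prove \eqref{goal}, we let the threshold vary. For $z\ge b$ put
\[
p^z(x)=\frac1q\int_z^xu_{c_i}(x-y)\big(\rho(z)-\rho(y)\big)\,dy,\qquad h^z=v-\rho(z)-\cN p^z.
\]
The function $h^z$ is Lipschitz on $[0,\infty)$ and $C^1$ on $[b,\infty)$. Once $z_i\ge b$ is known, the last claim in \eqref{goal} says that $h^{z_i}\ge0$ on $[0,z_i]$. By Lemma \ref{l:green}, $\cA_{c_i}p^z=\rho(z)-v$ on $(z,\infty)$. That is, for $x>z$,
\begin{equation}\label{hright}
h^z(x)=\frac{\sigma^2}{2}(p^z)''(x)+(\mu-c_i)(p^z)'(x)-(q+\lambda)p^z(x)+\int_{(-\infty,0)}p^z(x+y)\,\nu(dy).
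\end{equation}
Letting $x\downarrow z$, we get
\begin{equation}\label{hz}
h^z(z)=\frac{\sigma^2}{2}(p^z)''(z+)=-\frac{\sigma^2}{2d_{c_i}}\,\rho'(z).
\end{equation}

Suppose first that $b=0$. Then $V_{i-1}=F(c_{i-1})U_{c_{i-1}}/q$ by Lemma \ref{l:comp}. By \eqref{udec}, $v$ and $\rho$ are non-increasing. So $p^{z_i}$ is non-decreasing and $h^{z_i}$ is non-increasing, and \eqref{goal} follows from \eqref{hz}.

Now let $b>0$, so that $i\ge2$. On $[0,b]$ we have $v=V_{i-2}'$, and on $[b,\infty)$ we have $\cK_{c_{i-1}}V_{i-1}=F(c_{i-1})$ by Lemma \ref{l:WH}(i). The induction hypothesis therefore gives
\begin{equation}\label{IH}
v\ge a_{i-1}+\cN p_{i-1}\ \text{ on }[0,b],\qquad \cB_{c_{i-1}}v=0\ \text{ on }[b,\infty).
\end{equation}
Call a point $z\ge b$ \emph{good} if $\rho(z)<a_{i-1}$ and $\rho'\le0$ on $[z,\infty)$.

\smallskip
\emph{Step 1: all large $z$ are good.} If $x>b$ and $v(x)<a_{i-1}$, then by \eqref{IH} Lemma \ref{l:cross} applies to $v-v(x)$ and gives $v'(x)<0$. Thus $v'<0$ near infinity, and the same holds for $\rho'$.

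\smallskip
\emph{Step 2: $b$ is not good.} By \eqref{shift} and $v=V_{i-2}'+\delta_{i-1}p_{i-1}'$,
\begin{equation}\label{Ap}
\cA_{c_i}p_{i-1}=a_{i-1}-v+(c_i-c_{i-2})\,p_{i-1}'\qquad\text{on }(b,\infty).
\end{equation}
Lemma \ref{l:WH}(i) turns this into
\begin{equation}\label{star}
\cK_{c_i}p_{i-1}(x)=a_{i-1}-\rho_i(x)+(c_i-c_{i-2})\,\E[p_{i-1}'(x+M_{c_i})],\qquad x\ge z_{i-1}.
\end{equation}
The left-hand side vanishes at $x=b$. Hence $\rho(b)\ge a_{i-1}$.

\smallskip
\emph{Step 3: if $z$ is good, then $\rho'(z)<0$ and $h^z>0$ on $[0,z]$.} By \eqref{Ap}, $\cA_{c_i}(p_{i-1}-p^z)\ge0$ on $(z,\infty)$, so $p^z\le p_{i-1}$ by Lemma \ref{l:comp}. With \eqref{IH} this gives
\[
h^z\ge a_{i-1}-\rho(z)>0\qquad\text{on }[0,b].
\]
On $[b,\infty)$, the function
\[
\frac{\cB_{c_{i-1}}h^z}{K_{c_{i-1}}}=-\rho(z)-\frac{\cB_{c_{i-1}}(\cN p^z)}{K_{c_{i-1}}}
\]
is non-increasing by Lemma \ref{l:up}. So Lemma \ref{l:cross} applies to $h^z$.

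By \eqref{hz}, $h^z(z)\ge0$. Suppose that $h^z(z)=0$. Then $(h^z)'(z)<0$ by Lemma \ref{l:cross}. Also $(p^z)''(z+)=0$, so the last three terms in \eqref{hright} are $o(x-z)$ as $x\downarrow z$. Consequently
\[
\frac{\sigma^2}{2}(p^z)''(x)=(h^z)'(z)(x-z)+o(x-z).
\]
It follows that $(p^z)'<0$ immediately to the right of $z$. This contradicts \eqref{pprime}, because $z$ is good. Hence $h^z(z)>0$, and $\rho'(z)<0$ by \eqref{hz}. By Lemma \ref{l:cross}, $h^z$ stays negative after a zero in $[b,\infty)$, so it has no zero in $[b,z]$.

\smallskip
\emph{Step 4: conclusion.} The good points form a half-line. Let $z^\circ\ge b$ be its left endpoint, so that $\rho'\le0$ on $[z^\circ,\infty)$. If $z^\circ$ were good, then $z^\circ>b$ by Step 2 and $\rho'(z^\circ)<0$ by Step 3, and slightly smaller points would be good as well. So $z^\circ$ is not good, which means that $\rho(z^\circ)\ge a_{i-1}\ge a_i$. Hence $z_i\ge z^\circ$, and this gives the first two claims in \eqref{goal}. Every $z>z_i$ is good, and letting $z\downarrow z_i$ in Step 3 gives the third.
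\end{pf}

Define the abatement function
\begin{equation}\label{gammaS}
\gamma_S(y)=\max\{c_j:\ z_j=0\ \text{ or }\ z_j<y\},\qquad y\in\R.
\end{equation}
The \emph{threshold strategy} with initial rate $c_i$ is $C_t=c_i\wedge\gamma_S(m^C_t)$. It abandons the rate $c_j$ as soon as the budget reaches or jumps below $z_j>0$, and never if $z_j=0$. It is constructed recursively between its finitely many switching times, and it is right-continuous because $\gamma_S$ is left-continuous.

\begin{theorem}\label{t:finite}
Assume (H), and let $S$ be finite. Then $0=z_0\le z_1\le\dots\le z_n<\infty$. For all $x\ge0$ and $0\le i\le n$, the threshold strategy is optimal and $V^S(x,c_i)=V_i(x)$. Moreover, $V_i'$ is the continuous solution of \eqref{volterra} with $c=c_i$, and the maximum there is attained at $c_i\wedge\gamma_S(x)$.
\end{theorem}

\begin{pf}
The ordering is part of Proposition \ref{p:HJB}. Let $C\in\Pi^S_{x,c_i}$, and put $T_j=\tau\wedge\inf\{t:C_t\le c_j\}$ for $0\le j\le i$ and $T_{-1}=\tau$. Then $T_i=0$ and $C=c_j$ on $[T_j,T_{j-1})$. We apply \eqref{dynkin} to $V_j$ on this interval and sum over $j$:
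\[
V_i(x)=\sum_{j=0}^i\E\Big[\int_{T_j}^{T_{j-1}}e^{-qt}\cA_{c_j}V_j(X^C_t)\,dt\Big]
+\sum_{j=1}^i\delta_j\,\E\big[e^{-qT_{j-1}}p_j(X^C_{T_{j-1}})\big].
\]
By Proposition \ref{p:HJB}, the right-hand side is at least $J(x;C)$.

For the threshold strategy, $X^C_t>z_j$ for a.e.\ $t\in[T_j,T_{j-1})$. Also $X^C_{T_{j-1}}\le z_j$ a.s.\ on $\{T_{j-1}<\infty\}$, because a.s.\ no jump of $Z$ occurs at the instant when the diffusion part first reaches $z_j$. So the first sum equals $J(x;C)$ and the second vanishes.

For $j\le i$ the function $V_i-V_j$ is non-decreasing. Hence, by Lemma \ref{l:WH}(i),
\[
\cK_{c_j}V_i(x)\ge\cK_{c_j}V_j(x)\ge F(c_j).
\]
If $c_j=c_i\wedge\gamma_S(x)$, then $V_i'=V_j'$ on $[0,x]$ and $x\ge z_j$, so both inequalities are equalities. This is \eqref{volterra}.
\end{pf}

The positive thresholds are in fact strictly increasing, uniformly in $S$. This estimate is what allows us to pass to an interval of rates. The proof is in the appendix.

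\begin{proposition}\label{p:gap}
Assume (H). There are $\xb<\infty$ and $\kappa>0$, depending only on $\mu,\sigma,\nu,q,F$ and $\cb$, such that for every finite $S$ and $1\le i\le n$,
\[
z_i\le\xb,\qquad\text{and}\qquad z_i-z_{i-1}\ge\kappa\,(c_i-c_{i-1})\quad\text{whenever }z_{i-1}>0.
\]
\end{proposition}

\section{From finitely many rates to an interval of rates}\label{s:cont}

We now take $S=[0,\cb]$ and write $V=V^{[0,\cb]}$.

\begin{theorem}\label{t:cont}
Assume (H). There is a non-decreasing Lipschitz function $\gamma:\R\to[0,\cb]$, with $\gamma(y)=\cb$ for large $y$, such that the following holds for every $c\in[0,\cb]$.
\begin{enumerate}
\item[(i)] For every $x\ge0$, the equation
\begin{equation}\label{feedback}
C_t=c\wedge\gamma(m^C_t),\qquad t\ge0,
\end{equation}
has a pathwise unique solution. This solution is admissible and optimal.
\item[(ii)] $V(\cdot,c)\in C^1[0,\infty)$, $V(0,c)=0$, and $\partial_xV(\cdot,c)$ is the continuous solution of \eqref{volterra}. The maximum there is attained at $c\wedge\gamma(x)$.
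\end{enumerate}
\end{theorem}

\begin{pf}
Let $\delta=\cb/N$, $S_N=\{0,\delta,\dots,\cb\}$ and $\gamma_N=\gamma_{S_N}$. Let $c^N$ be the largest point of $S_N$ in $[0,c]$, and put $V^N=V^{S_N}(\cdot,c^N)$.

\smallskip
\emph{Convergence of the values.} Given $C\in\Pi^{[0,\cb]}_{x,c}$, let $\tilde C_t$ be the largest point of $S_N$ strictly below $C_t$, with $\tilde C_t=0$ if $C_t=0$. This process is right-continuous and belongs to $\Pi^{S_N}_{x,c^N}$. It does not deplete the budget earlier than $C$, and $F(\tilde C_t)\ge F(C_t)-(F(\delta)-F(0))$ by concavity. Since $F\ge0$, we obtain
\begin{equation}\label{conv}
0\le V(x,c)-V^N(x)\le\frac{F(\delta)-F(0)}{q}.
\end{equation}

\emph{The curve.} Each $\gamma_N$ is non-decreasing, constant on $(-\infty,0]$ and equal to $\cb$ on $(\xb,\infty)$. For $y<y'$, the increment $\gamma_N(y')-\gamma_N(y)$ is $\delta$ times the number of positive thresholds in $[y,y')$. So Proposition \ref{p:gap} gives
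\[
0\le\gamma_N(y')-\gamma_N(y)\le\delta+(y'-y)/\kappa.
\]
By the Arzel\`a--Ascoli argument, a subsequence converges uniformly to a non-decreasing function $\gamma$ with Lipschitz constant $1/\kappa$. We work along this subsequence, which does not depend on $(x,c)$.

\smallskip
\emph{Proof of (i).} For any two rate paths, $|m^C_t-m^{\tilde C}_t|\le\int_0^t|C_s-\tilde C_s|\,ds$. So Picard iteration gives a unique solution $C$ of \eqref{feedback} for each path of $X$, and this solution is adapted. It is non-increasing and right-continuous, because $m^C$ is.

Let $C^N$ be the threshold strategy for $S_N$ with initial rate $c^N$. Then
\[
|C^N_t-C_t|\le\delta+\|\gamma_N-\gamma\|_\infty+\frac1\kappa\int_0^t|C^N_s-C_s|\,ds.
\]
By Gronwall's lemma, $C^N_t\to C_t$ and $m_t^{C^N}\to m^C_t$ for every $t$. Every strategy satisfies
\[
J(x;C)=\int_0^\infty e^{-qt}\,\E\big[F(C_t)\mathbf 1_{\{m^C_t\ge0\}}\big]\,dt.
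\]
By Girsanov's theorem, the laws of $X^C$ and $X$ on $[0,t]$ are equivalent. Since $I_0$ has no atoms, it follows that $\Prob(m^C_t=0)=0$ for a.e.\ $t$. Dominated convergence, Theorem \ref{t:finite} and \eqref{conv} now give
\[
J(x;C)=\lim_NJ(x;C^N)=\lim_NV^N(x)=V(x,c).
\]

\emph{Proof of (ii).} Let $w$ be the continuous solution of \eqref{volterra} for $S=[0,\cb]$. By Lemma \ref{l:WH}(iii), the expression being maximized is continuous in $(x,c')$. So on a bounded interval $[0,A]$, restricting the maximum to $S_N$ changes it by at most some $\varepsilon_N\to0$. By Theorem \ref{t:finite},
\[
|(V^N)'(x)-w(x)|\le\varepsilon_N+\frac{q+\lambda}{\underline d}\int_0^x|(V^N)'(y)-w(y)|\,dy,\qquad x\le A.
\]
Hence $(V^N)'\to w$ locally uniformly, and $V(x,c)=\int_0^xw$ by \eqref{conv}. The maximizers $c^N\wedge\gamma_N(x)$ converge to $c\wedge\gamma(x)$, which is therefore a maximizer in the limit.
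\end{pf}

\begin{remark}\normalfont
In the terminology of \cite{AM}, the optimal threshold at the rate $c\in(0,\cb]$ is
\[
z^*(c)=\min\{y\ge0:\gamma(y)\ge c\}.
\]
It vanishes for $c\le\gamma(0)$. Above $\gamma(0)$ it is strictly increasing, with $z^*(c')-z^*(c)\ge\kappa(c'-c)$ for $c'>c$. \hfill$\diamond$
\end{remark}

\section{Explicit solutions and counterexamples}\label{s:ex}

In this section $F(c)=c+\Lambda$ with $\Lambda\ge0$.

\medskip
\noindent\textbf{Budgets without downward jumps.} Suppose that $\nb=0$, and let
\[
\Psi(\theta)=\frac{\sigma^2}{2}\theta^2-\mu\theta+\int_{(0,\infty)}(e^{-\theta y}-1)\,\nu(dy),\qquad\theta\ge0.
\]
This function is strictly convex. For $c\ge0$, let $\theta_c$ be the unique positive root of $\Psi(\theta)+c\theta=q$, and put
\[
R(c)=c+\Psi'(\theta_c)>0,\qquad \omega(c)=c+\Lambda-R(c).
\]
Implicit differentiation gives
\begin{equation}\label{omega}
\frac{d\theta_c}{dc}=-\frac{\theta_c}{R(c)},\qquad \omega'(c)=\frac{\theta_c\Psi''(\theta_c)}{R(c)}>0.
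\end{equation}
Finally, let
\[
c_*=\inf\{c\ge0:\omega(c)>0\}\in[0,\infty],\qquad
x_*=\frac1{\theta_0}\log\max\Big\{1,\frac{\Lambda}{R(0)}\Big\}.
\]

\begin{theorem}\label{t:explicit}
Let $\nb=0$, $F(c)=c+\Lambda$, $S=[0,\cb]$ and $c\in(0,\cb]$. If $c\le c_*$, then $z^*(c)=0$ and $qV(x,c)=(c+\Lambda)(1-e^{-\theta_cx})$. If $c>c_*$, then
\begin{equation}\label{curve}
z^*(c)=x_*+\int_{c_*}^c\frac{\Psi''(\theta_r)}{R(r)^2}\,dr,
\end{equation}
the function $\gamma$ is the inverse of $z^*$ on $(x_*,z^*(\cb)]$, and
\[
qV(x,c)=\begin{cases}
\Lambda(1-e^{-\theta_0x}),&0\le x\le x_*,\\
\omega(\gamma(x)),&x_*<x\le z^*(c),\\
c+\Lambda-R(c)\,e^{-\theta_c(x-z^*(c))},&x>z^*(c).
\end{cases}
\]
\end{theorem}

\begin{pf}
Here $K_c=q$, so $I_c$ is exponential with rate $q/d_c$ by \eqref{renewal}. The identity $\cA_cU_c=q$ shows that $q/d_c=\theta_c$. By Theorem \ref{t:cont}, $V(\cdot,c)$ is the unique solution of
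\begin{equation}\label{ODE}
q\,\partial_xV(x,c)=\max_{0\le r\le c}\theta_r\big(r+\Lambda-qV(x,c)\big),\qquad V(0,c)=0.
\end{equation}
By \eqref{omega}, the expression being maximized has the $r$-derivative $\theta_r(qV-\omega(r))/R(r)$. As $\omega$ is strictly increasing, the maximizer is unique. It equals $0$ if $qV\le\omega(0)$, it equals $c$ if $qV\ge\omega(c)$, and it equals $\omega^{-1}(qV)$ in between.

Let $g=qV(\cdot,\cb)$. By \eqref{ODE}, $g'>0$, and $g$ increases from $0$ to $\cb+\Lambda>\omega(\cb)$. The maximizer for $g$ is $\gamma(x)$. Thus $\gamma(x)\ge c$ if and only if $g(x)\ge\omega(c)$.

If $0<c\le c_*$, then $\omega(c)\le0$. So $z^*(c)=0$ and the maximizer in \eqref{ODE} is always $c$, which gives the first claim. If $c>c_*$, then
\[
g(z^*(c))=\omega(c),\qquad g'(z^*(c))=\theta_c\big(c+\Lambda-\omega(c)\big)=\theta_cR(c).
\]
Hence $z^*=g^{-1}\circ\omega$ has the derivative $\Psi''(\theta_c)/R(c)^2$, by \eqref{omega}. If $\omega(0)\le0$, then $\omega(c_*)=0$ and $z^*(c_*+)=0=x_*$. If $\omega(0)>0$, then $c_*=0$, and $g(x)=\Lambda(1-e^{-\theta_0x})$ until $g$ reaches $\omega(0)=\Lambda-R(0)$. This happens at $x_*$, so again $z^*(c_*+)=x_*$. This proves \eqref{curve}.

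On $[0,z^*(c)]$ the maximizer for $g$ is at most $c$. So $g/q$ solves \eqref{ODE} there, and $qV(\cdot,c)=g$. Beyond $z^*(c)$ the maximizer in \eqref{ODE} is $c$ and the equation is linear. This gives the formula for $V$.
\end{pf}

\begin{corollary}\label{c:BM}
Consider the model of \cite{AM}, that is, $\nu=0$ and $F(c)=c+\Lambda$, with $S=[0,\cb]$. Then
\[
R(c)=\sqrt{(c-\mu)^2+2q\sigma^2},\qquad\theta_c=\frac{R(c)+\mu-c}{\sigma^2}.
\]
If $\Lambda+\mu\le0$, then $z^*=0$. Otherwise $c_*=\max\big\{0,\frac{\mu^2+2q\sigma^2-\Lambda^2}{2(\Lambda+\mu)}\big\}$, and for $c_*<c\le\cb$,
\begin{equation}\label{arctan}
z^*(c)=x_*+\frac{\sigma}{\sqrt{2q}}\Big(\arctan\frac{c-\mu}{\sigma\sqrt{2q}}-\arctan\frac{c_*-\mu}{\sigma\sqrt{2q}}\Big).
\end{equation}
On $(c_*,\cb]$ the curve is strictly convex for $c<\mu$ and strictly concave for $c>\mu$. It has an inflection point in $(c_*,\cb)$ if and only if $0<\mu<\cb$ and $\Lambda+\mu>\sigma\sqrt{2q}$, and this point is $c=\mu$.
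\end{corollary}

\begin{pf}
The formulas for $\theta_c$ and $R(c)$ come from a quadratic equation. The inequality $\omega(c)>0$ is equivalent to $2c(\Lambda+\mu)>\mu^2+2q\sigma^2-\Lambda^2$, which gives $c_*$. Since $\Psi''=\sigma^2$, integrating \eqref{curve} gives \eqref{arctan}, and
\[
(z^*)''(c)=-\frac{2\sigma^2(c-\mu)}{R(c)^4}.
\]
Finally, $c_*<\mu$ if and only if $\mu>0$ and $\omega(\mu)=\Lambda+\mu-\sigma\sqrt{2q}>0$.
\end{pf}

That the threshold vanishes for $c\le c_*$ in the Brownian case was already shown in \cite[Proposition 3.4]{AM}. For the parameters $\sigma=1$, $q=0.1$, $\Lambda=1.5$ and $\cb=2$ used in \cite[Section 7]{AM}, formula \eqref{arctan} gives the following budget levels.
\begin{center}
\begin{tabular}{l|cccc}
$\mu$ & $1$ & $0.5$ & $0$ & $-0.5$\\ \hline
abatement starts at $z^*(2)$ & $5.29$ & $5.43$ & $5.73$ & $5.95$\\
emissions stop at $x_*$ & $0.15$ & $0.69$ & $2.71$ & $4.71$
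\end{tabular}
\end{center}
We also find $V(5,2)\approx13.75$ for $\mu=0$ and $V(5,2)\approx8.62$ for $\mu=-0.5$. The unconstrained values reported in \cite{AM} are $14.22$ and $8.71$, so the constraint costs about $3\%$ and $1\%$, respectively.

\medskip
\noindent\textbf{The role of condition (H).} Let $S=\{0,\cb\}$, with initial rate $\cb$. We call $z\in[0,\infty]$ an optimal threshold if, for every initial budget, it is optimal to emit at rate $\cb$ until the budget is at or below $z$, and not to emit afterwards. The proof of the following result is in the appendix.

\begin{proposition}\label{p:counter}
Let $S=\{0,\cb\}$ and $F(c)=c+\Lambda$.
\begin{enumerate}
\item[(i)] If $\nb$ is not convex, then for any $\mu$, $\sigma$ and $\cb$ there are $q,\Lambda>0$ for which no optimal threshold exists.
\item[(ii)] Let $\nu$ be Lebesgue measure on $(-1,0)$, so that $\nb$ is convex, and let $\mu=0$ and $q=1$. Then there are $\sigma,\cb,\Lambda>0$ for which no optimal threshold exists.
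\end{enumerate}
\end{proposition}

\section{Conclusion}\label{s:concl}

Under condition (H), it remains optimal to lower emissions only at record lows of the budget when compound Poisson jumps in both directions are added to the Brownian model. This holds for finitely many rates and for an interval of rates, and the value function can be computed from the single equation \eqref{volterra}. For affine profit and no downward jumps the solution is explicit, and in the Brownian case it confirms the conjectured location of the inflection point.

Our proofs use a positive volatility and a finite jump intensity, and they do not cover other L\'evy processes. In the presence of downward jumps we do not claim that the optimal curve is unique. It also remains open which convex tails $\nb$ that violate (H) still lead to threshold strategies.

\section{Appendix}

\begin{pf}[Proof of Lemma \ref{l:WH}]
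We drop the index $c$ where possible. For $\beta\in i\R$ we have $\cA_ce^{\beta x}=(q-\psi(\beta))e^{\beta x}$, where $\E[e^{\beta Y_t}]=e^{t\psi(\beta)}$. The factorization gives $q/(q-\psi(\beta))=\E[e^{\beta M}]\,\E[e^{-\beta I}]$, that is,
\begin{equation}\label{symbol}
(q-\psi(\beta))\,\E[e^{\beta M}]=\phi(\beta),\qquad \phi(\beta)\tilde\phi(-\beta)=q\,(q-\psi(\beta)).
\end{equation}
Divide the second identity by $\beta^2$ and let $\beta\to i\infty$. This gives $d\tilde d=q\sigma^2/2$, so $d$ and $\tilde d$ are positive. By Fourier inversion, the first identity gives, for $f\in C_c^\infty(\R)$,
\begin{equation}\label{operator}
\E[\cA_cf(x+M)]=qf(x)+d\,f'(x)+\int_0^\infty\big(f(x)-f(x-y)\big)\,n(dy).
\end{equation}
Taking $x=0$ and $f$ supported in $(-\infty,0)$, we get $\int f(-y)\,n(dy)=\E\int f(M+y)\,\nu(dy)$. Hence $q+n((y,\infty))=K(y)$, and $n$ has mass at most $\lambda$. By symmetry, $\tilde n$ has mass at most $\lambda$ as well.

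Equation \eqref{renewal} has a bounded monotone kernel. So it has a unique locally bounded solution $u$, which is locally Lipschitz and grows at most exponentially. For large $\beta$ its Laplace transform is $q/\phi(\beta)$, so $u$ is the density of $I$. As $u\ge0$, \eqref{renewal} gives $u\le q/d=u(0)$. Differentiating \eqref{renewal}, we get a.e.
\begin{equation}\label{uprime}
d\,u'(x)+K(0)u(x)=\int_{(0,x]}u(x-y)\,n(dy)\ge0.
\end{equation}
Therefore
\[
\frac qd\,e^{-(q+\lambda)x/d}\le u(x)\le\frac qd.
\]
The same argument shows that $M$ has a density $s$ satisfying these bounds with $\tilde d$ in place of $d$.

Let $\pi(y)$ be the density of $\nu$ at $-y$. Then $-K'(y)=\int_0^\infty\pi(y+t)s(t)\,dt$ is bounded and continuous, because $\pi$ is integrable and $s$ is bounded. By \eqref{uprime}, $u'$ is continuous, bounded and integrable. This proves (ii).

By a cut-off, \eqref{operator} extends to bounded smooth functions with bounded derivatives. Since $M$ has a density, it extends by mollification to $f\in\cD$ and $x>0$, and then by continuity to $x=0$. For $f\in\cD$ its right-hand side equals $\cK_cf(x)$, by Fubini's theorem. This proves (i).

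The variables $M_c$ and $I_c$ are continuous in $c$ path by path. So $K_c(y)$ is jointly continuous, and $d_c=q/\E[e^{-I_c}]-\int_0^\infty e^{-y}K_c(y)\,dy$ is continuous. Hence $d_c$ and $\tilde d_c=q\sigma^2/(2d_c)$ are bounded and bounded away from zero on $[0,\cb]$. Together with the bounds on $u$ and $s$, this proves (iii).
\end{pf}

\begin{pf}[Proof of Proposition \ref{p:gap}]
The constants $L_1,L_2,\dots$ below are positive and do not depend on $S$ or $i$. Since $V_j'\ge0$, equation \eqref{volterra} gives $V_j'\le L_1:=F(\cb)/\underline d$. Comparison with the constant rate $c_j$ gives
\[
\frac{F(c_j)}{q}\,U_{\cb}\le\frac{F(c_j)}{q}\,U_{c_j}\le V_j\le\frac{F(c_j)}{q}.
\]
Therefore
\[
\rho_i(x)\le\|s_{c_i}\|_\infty\big(V_{i-1}(\infty)-V_{i-1}(x)\big)\le L_2\big(1-U_{\cb}(x)\big).
\]
Choose $\xb$ such that the right-hand side is at most $a_*/2$ for $x\ge\xb$. Then $z_i\le\xb$ for all $i$.

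Now let $z_{i-1}>0$, and write $p=p_{i-1}$. We have $a_{i-1}=\rho_{i-1}(z_{i-1})\le L_1$, and $a_{i-1}-\rho_{i-1}$ increases from $0$ to $a_{i-1}$ on $[z_{i-1},\infty)$. By \eqref{green} and \eqref{pprime}, $0\le p\le L_1/q$ and $0\le p'\le L_1/\underline d$. The equation $\cA_{c_{i-1}}p=a_{i-1}-V_{i-2}'$ then gives $|p''|\le L_3$ on $(z_{i-1},\infty)$. Since $p'=0$ on $[0,z_{i-1}]$ and $z_i\le\xb$, we conclude that
\begin{equation}\label{upper}
\cK_{c_i}p(z_i)\le\big(d_{c_i}+(q+\lambda)\xb\big)L_3\,(z_i-z_{i-1})\le L_4\,(z_i-z_{i-1}).
\end{equation}
On the other hand, \eqref{pprime} and Lemma \ref{l:WH}(iii) give, for $y\in[\xb,\xb+1]$,
\[
p'(y)\ge\frac{a_{i-1}-\rho_{i-1}(y)}{q}\min_{[0,\xb+1]}u_{c_{i-1}}
\ge\frac{a_*}{2q}\min_{[0,\xb+1]}u_{c_{i-1}}\ge L_5.
\]
Hence $\E[p'(z_i+M_{c_i})]\ge L_5\min_{[0,\xb+1]}s_{c_i}\ge L_6$. We evaluate \eqref{star} at $x=z_i$, where $\rho_i(z_i)=a_i\le a_{i-1}$, and obtain
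\[
\cK_{c_i}p(z_i)\ge L_6\,(c_i-c_{i-1}).
\]
In view of \eqref{upper}, the claim holds with $\kappa=L_6/L_4$.
\end{pf}

\begin{pf}[Proof of Proposition \ref{p:counter}]
Let $V_0=\Lambda U_0/q$. By \eqref{shift} and \eqref{dynkin}, emitting at rate $\cb$ up to a stopping time $T\le\tau$, and not afterwards, has the value
\[
V_0(x)+\cb\;\E\Big[\int_0^Te^{-qt}\big(1-V_0'(X_t-\cb t)\big)\,dt\Big].
\]
Suppose that $z$ is an optimal threshold. Then $V_0'\ge1$ on $(0,z)$, since otherwise the exit time from a small interval would be better than $T=0$. Let $I$ and $M$ be independent, with the laws of $I_{\cb}$ and $M_{\cb}$. For $x>z$, comparison with $T=0$ and \eqref{green} give
\begin{equation}\label{nec}
\E\big[(1-V_0'(x-I+M))\mathbf 1_{\{x-I\ge z\}}\big]\ge0.
\end{equation}
Fix $0<x_1<\eta<x_2$, and assume that
\begin{equation}\label{condA}
V_0(\eta)-V_0(x_1)<\eta-x_1.
\end{equation}
Then $z<\eta$. As $V_0'\ge0$, \eqref{nec} implies $\E[V_0'(x-I+M)\mathbf 1_{\{x-I\ge\eta\}}]\le\Prob(I\le x)$ for $x>\eta$. Integration over $(\eta,x_2)$ yields
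\begin{equation}\label{condB}
\E\big[V_0(\max\{x_2-I,\eta\}+M)-V_0(\eta+M)\big]\le\int_\eta^{x_2}\Prob(I\le x)\,dx.
\end{equation}
It therefore suffices to find parameters for which \eqref{condA} holds and \eqref{condB} fails.

(i) The function $\nb$ is continuous, non-increasing and not convex. So there are $0<x_1<\eta<x_2$ and $\ell>0$ with
\[
\ell\big(\nb(x_1)-\nb(\eta)\big)<\eta-x_1,\qquad \ell\big(\nb(\eta)-\nb(x_2)\big)>x_2-\eta.
\]
Take $\Lambda=\ell q^2$ and let $q\to\infty$. We claim that $q\,\Prob(I_0>y)\to\nb(y)$ for $y>0$. Paths with no jump before $\mathbf e$ contribute a probability that is exponentially small in $\sqrt q$. Paths with at least two jumps contribute $O(q^{-2})$. Exactly one jump occurs with probability $q\lambda/(q+\lambda)^2$. Given this event, the jump has the law $\nu/\lambda$, and the oscillation of the diffusion part on $[0,\mathbf e]$ tends to $0$ in probability. This proves the claim.

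It follows that $V_0(y')-V_0(y)\to\ell(\nb(y)-\nb(y'))$ for $y,y'>0$, so \eqref{condA} holds for large $q$. For small $\varepsilon>0$, the left-hand side of \eqref{condB} is at least
\[
\Prob(I\le\varepsilon,\,M\le\varepsilon)\,\big(V_0(x_2-\varepsilon)-V_0(\eta+\varepsilon)\big).
\]
This tends to $\ell(\nb(\eta+\varepsilon)-\nb(x_2-\varepsilon))$, which exceeds $x_2-\eta$ if $\varepsilon$ is small enough. So \eqref{condB} fails for large $q$.

(ii) Let $\Xi=-Z_{\mathbf e}$. For $0\le y\le1$,
\[
\Prob(\Xi\le y)=\sum_{k\ge0}2^{-k-1}\frac{y^k}{k!}=\frac12e^{y/2}.
\]
Since $2(e^{t/2}-1)>t$ for $t>0$, we can choose $\eta\in(0,1)$ so small that
\begin{equation}\label{eta}
2\,\E\big[e^{(1-\eta-\Xi)^+/2}-1\big]>\E[(1-\Xi)^+].
\end{equation}
Take $x_1=\eta/2$, $x_2=1$ and $\Lambda=4e^{-\eta/2}$, and let $\sigma=\cb\to0$. Then $M\to0$, and both $I$ and $I_0$ converge in law to $\Xi$. So $V_0(y)\to\Lambda\,\Prob(\Xi\le y)$ locally uniformly in $y>0$, and this limit equals $2e^{(y-\eta)/2}$ on $(0,1]$. As $2(1-e^{-\eta/4})<\eta/2$, condition \eqref{condA} holds for small $\sigma$. The left-hand side of \eqref{condB} tends to the left-hand side of \eqref{eta}. The limit of its right-hand side is at most $\int_0^1\Prob(\Xi\le x)\,dx=\E[(1-\Xi)^+]$. So \eqref{condB} fails for small $\sigma$.
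\end{pf}

\end{document}
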